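# Continuity of Pontryagin extremals in nonlinear boundary control of parabolic equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

For semilinear parabolic control problems with compact control sets, we show that the boundary Pontryagin principle can forbid switching. We assume that, near each switching point met by an extremal, the gradients of the boundary Hamiltonian at its minimizers lie on a line of positive slope, with coefficients that are Lipschitz in the state and the adjoint state. The boundary flux is then continuous for $0<t<T$, in every dimension $N\ge2$, without convexity and without a Tikhonov term. For an increasing heat exchange law and a control cost that grows at a positive rate, the control itself is continuous, with a logarithmic modulus. In that case on–off extremals are constant on each component of the lateral boundary. For approximate on–off extremals, away from $t=0$ and $t=T$, the pure phases stay at a distance independent of the tolerance.

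**Keywords**

Nonlinear boundary controls, Pontryagin's minimum principle, regularity of optimal controls, forward–backward parabolic systems.

## 1 INTRODUCTION

Let $\Omega\subset\mathbb R^N$ ($N\ge2$) be a bounded open set with $C^\infty$ boundary $\Gamma$. Let $Ay=-\sum_{i,j}D_j(a_{ij}D_iy)$ be symmetric and uniformly elliptic, with coefficients in $C^\infty(\bar\Omega)$. Put $Q=\Omega\times]0,T[$ and $\Sigma=\Gamma\times]0,T[$. Raymond and Zidani (1996) study the problem

$$\text{Minimize}\quad J=\int_QF(y,u)+\int_\Sigma G(y,v)+\int_\Omega\ell(y(T)),\tag{P}$$

where

$$y_t+Ay+f(y,u)=0\ \text{ in }Q,\qquad \frac{\partial y}{\partial n_A}+g(y,v)=0\ \text{ on }\Sigma,\qquad y(0)=y_0.\tag1$$

Here $u$ and $v$ are measurable, with values in compact sets $K_U,K_V\subset\mathbb R$ that need not be convex. We make the following assumptions.

(A1) - $f$ and $F$ are continuous on $\mathbb R\times K_U$ and $C^1$ in $y$. Their derivatives are bounded on bounded sets, and $f'_y$ is bounded below.

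(A2) - $g$ and $G$ have the same properties on $\mathbb R\times K_V$. Moreover $g'_y$ and $G'_y$ are locally Lipschitz in $y$, uniformly in $v$.

(A3) - $\ell\in C^1(\mathbb R)$ and $y_0\in C(\bar\Omega)$.

The boundary Hamiltonian is $H(y,v,p)=G(y,v)-p\,g(y,v)$, and the adjoint state solves

$$-p_t+Ap+f'_y(y,u)p=F'_y(y,u),\qquad \frac{\partial p}{\partial n_A}=H'_y(y,v,p),\qquad p(T)=\ell'(y(T)).\tag2$$

For $\varepsilon\ge0$, we call $(y,u,v,p)$ an *$\varepsilon$-extremal* if (1) and (2) hold and

$$H(y,v,p)\le\min_{v'\in K_V}H(y,v',p)+\varepsilon\quad\text{a.e. on }\Sigma.\tag3$$

An *extremal* is a $0$-extremal. No condition is imposed on $u$.

We use three results of Raymond and Zidani (1996; see also 1999). The functions $y$ and $p$ are bounded in $C(\bar Q)\cap L^2(0,T;H^1(\Omega))$, uniformly over all controls. Every solution of (P) is an extremal. For every $\varepsilon>0$, some $\varepsilon^2$-solution of (P) is an $\varepsilon$-extremal.

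Condition (3) is usually read as a switching law. We show that, under a sign condition and a collinearity condition on $H$, it instead forces the flux $g(y,v)$ to be continuous (Theorem 1). For the heat exchange laws described in (A4) below, the control is continuous (Theorem 2). If $K_V$ is also finite, (P) can then have a solution only in trivial cases. Theorem 3 describes what the approximate extremals do in this situation.

The mechanism is easy to see for a flat interface. A jump of the flux across $x_1=0$ adds a multiple of $x_1\log|x_1|$ to the switching function, and under our sign condition this term contradicts (3). The difficulty is that the switching set is a priori only measurable. In addition, (1) and (2) run in opposite time directions, so no comparison principle is available for the pair. We first gain regularity in time from a weighted energy inequality. This makes the system elliptic at small scales, where barriers can be used.

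## 2 REGULARITY RESULT FOR A FORWARD–BACKWARD SYSTEM

For $z=(s,t)$ and $z'=(s',t')$ in $\Sigma$, put $|z-z'|=|s-s'|+|t-t'|^{1/2}$ and $\Sigma_r(z)=\{z'\in\Sigma:|z-z'|<r\}$. Set

$$\Lambda(\rho)=\big(\log(2+1/\rho)\big)^{-1/(10N+2)}.$$

**Proposition 1.** *Let $M\ge1$, $\varepsilon\ge0$, $\tau>0$ and $0<\theta<1$. Let $y,p\in C(\bar Q)\cap L^2(0,T;H^1(\Omega))$ be weak solutions of*

$$y_t+Ay=\phi_1,\quad -p_t+Ap=\phi_2\ \text{ in }Q,\qquad \frac{\partial y}{\partial n_A}=b,\quad\frac{\partial p}{\partial n_A}=a\ \text{ on }\Sigma,\tag4$$

*with $y,p,\phi_1,\phi_2,a,b$ bounded by $M$. Let $\kappa,\lambda$ be functions on $\Sigma_{r_0}(z_*)\subset\Gamma\times[\tau,T-\tau]$ such that $1/M\le\kappa\le M$, $|\lambda|\le M$ and*

$$|\kappa(z)-\kappa(z')|+|\lambda(z)-\lambda(z')|\le M|z-z'|^{3/4}.\tag5$$

*Suppose that, for all $z,z'\in\Sigma_{r_0}(z_*)$ outside a null set,*

$$a(z)=\lambda(z)+\kappa(z)b(z),\tag6$$

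$$(a(z)-a(z'))(y(z)-y(z'))+(b(z)-b(z'))(p(z)-p(z'))\le M|z-z'|^{3/2}+2\varepsilon.\tag7$$

*Then there is $C=C(\Omega,A,T,\tau,r_0,M,\theta)$ such that, for $z_1,z_2\in\Sigma_{r_0/2}(z_*)$:*

*(a) if $\varepsilon=0$, then $|b(z_1)-b(z_2)|\le C\Lambda(|z_1-z_2|)$, after modifying $b$ on a null set;*

*(b) if $r>0$ and $r\ge\varepsilon^\theta$, then*
$$\operatorname*{ess\,inf}_{\Sigma_r(z_1)}b-\operatorname*{ess\,sup}_{\Sigma_r(z_2)}b\le C\Lambda(r+|z_1-z_2|).\qquad\square$$

The proof occupies the rest of this section. Points outside the null set are called *good*. The letters $C$ and $c$ denote large and small positive constants that depend only on the quantities listed above.

We write $x=(x',x_N)$, $B_r^+=B_r\cap\{x_N>0\}$ and $B_r'=B_r\cap\{x_N=0\}$. Likewise $Q_r^+=B_r^+\times]-r^2,r^2[$ and $Q_r'=B_r'\times]-r^2,r^2[$. The *flux* of a function on a half-ball is $-\partial_N$ of that function on $\{x_N=0\}$, in the weak sense.

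### 2.1 Linear equations

For $s_0\in\Gamma$, make a linear change of variables that turns $(a_{ij}(s_0))$ into the identity and the tangent plane into $\{x_N=0\}$. Then flatten $\Gamma$ by subtracting its graph from $x_N$. This gives a chart $\Phi$ with $\Phi(0)=s_0$ and constant Jacobian determinant, with bounds uniform in $s_0$.

In this chart, $A$ becomes $-\operatorname{div}(\tilde a\nabla\,\cdot)$ with $\tilde a(0)=I$. Conormal data are multiplied by a smooth positive function $j(x')$. For $z_0=(s_0,t_0)$ and $j_0=j(0)$, we rescale solutions $\zeta$ and boundary data $b$ by

$$\zeta_R(x,t)=\frac{\zeta(\Phi(Rx),t_0+R^2t)}{j_0R},\qquad b_R(x,t)=b(\Phi(Rx),t_0+R^2t).$$

All scales $R$ are tacitly smaller than a constant, and all centres $z_0$ lie in $\Sigma_{3r_0/4}(z_*)$.

**Lemma 1.** *Let $\zeta$ solve either equation in (4), with $\zeta$ and its data bounded by $C$.*

*(i) On $\Omega\times[\tau,T-\tau]$,*
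$$|\nabla\zeta|\le C(1+|\log\operatorname{dist}(x,\Gamma)|),\qquad|\zeta(x,t)-\zeta(x,t')|\le C|t-t'|^{1/2}.$$
*In particular $|\zeta(z)-\zeta(z')|\le C|z-z'|^{3/4}$ on $\Gamma\times[\tau,T-\tau]$.*

*(ii) There is an affine function $L(x)$ such that $|\nabla L|\le C|\log R|$ and $\|\zeta_R-L\|_{C^{1/2}(Q_8^+)}\le C$, the Hölder norm being the Euclidean one in $(x,t)$.* $\square$

*Proof.* It suffices to treat the forward equation. The Neumann Green function satisfies (Eidelman and Ivasishen, 1970)

$$|\partial_t^iD_x^l\mathcal G(x,\tilde x,t)|\le Ct^{-(N+2i+l)/2}e^{-c|x-\tilde x|^2/t},\qquad 2i+l\le2,\quad0<t\le T.$$

The integrals in $\tilde x$ over $\Gamma$ of $|\mathcal G|$, $|\partial_t\mathcal G|$ and $|\nabla\mathcal G|$ are therefore at most $Ct^{-1/2}$, $Ct^{-3/2}$ and $Ct^{-1}e^{-c\operatorname{dist}(x,\Gamma)^2/t}$. The integrals over $\Omega$ are at most $C$, $Ct^{-1}$ and $Ct^{-1/2}$. The contribution of the initial value is smooth for $t\ge\tau$. This gives (i).

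For (ii), split $\zeta=\zeta'+\zeta''$. Here $\zeta'$ is the potential of the data within parabolic distance $C_1R$ of $z_0$, with $C_1$ a large constant. On $Q_8^+$ the same bounds give $|\zeta'_R|\le C$, $|\nabla\zeta'_R|\le C(1+|\log x_N|)$, and a uniform $\frac12$-Hölder bound in time.

Derivatives of $\mathcal G$ of parabolic order $l$ are bounded by the parabolic distance to the power $-N-l$, and $\Sigma$ has parabolic dimension $N+1$. Hence $|\nabla\zeta''_R|\le C|\log R|$ and $|D^2\zeta''_R|+|\partial_t\zeta_R''|\le C$ on $Q_8^+$. Take for $L$ the first order Taylor polynomial of $\zeta_R''(\cdot,0)$ at $0$. $\square$

The next lemma replaces the missing comparison principle. Testing with a Green function is a classical device for thin obstacle problems (Frehse, 1977). Here we use the *elliptic* Green function, because it suits the forward and the backward equation at once.

**Lemma 2.** *Let $Y,P\in L^2(-1,1;H^1(B_1^+))$ satisfy $Y_t=\Delta Y$ and $-P_t=\Delta P$ in $Q_1^+$. Suppose that they have the same bounded flux $B$, and that $B(Y+P)\le\eta$ a.e. on $Q_1'$ for a constant $\eta\ge0$. Put*
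$$E(r)=r^{-N}\int_{Q_r^+}(Y^2+P^2)+r^3\eta.$$
*Then, for some $\alpha=\alpha(N)\in]0,1[$,*

$$\sum_{j\ge2}2^{j(N-2)}\int_{-1/4}^{1/4}\int_{B^+_{2^{-j}}}(|\nabla Y|^2+|\nabla P|^2)\le CE(1),\tag8$$

$$E(r)\le Cr^{2\alpha}E(1)\quad\text{for }0<r\le1.\qquad\square\tag9$$

*Proof.* i) Let $\Psi\ge0$ be $C^{1,1}$, even in $x_N$, and compactly supported in $B_1\times]-1,1[$. Test the two equations with $\Psi Y$ and $\Psi P$, and add. We obtain

$$\int\Psi(|\nabla Y|^2+|\nabla P|^2)+\frac12\int(-\Delta\Psi-|\Psi_t|)(Y^2+P^2)\le\eta\int_{Q_1'}\Psi.\tag{10}$$

ii) Fix $r\le1/4$ and put $\varrho=\max(|x|,r)$. Let $\psi$ be the radial solution of
$$-\Delta\psi=r^{-N}1_{B_r}+\varrho^{1-N}\ \text{ in }B_1,\qquad\psi=0\ \text{ on }\partial B_1.$$
Its radial derivative satisfies $0\le-\psi'\le2\varrho^{1-N}$, and $-\psi'\ge|x|^{1-N}/N$ for $|x|\ge r$. Hence

$$c\sum_{r\le2^{-j}\le1/4}2^{j(N-2)}1_{B_{2^{-j}}}\le\psi\le C\varrho^{3/2-N}.$$

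Take $\Psi=\chi_0(x)\psi(x)\chi(t)^{2N}$. Here $\chi_0$ is a radial cutoff equal to $1$ on $B_{1/2}$, and $\chi$ is a cutoff equal to $1$ on $[-\frac14,\frac14]$. Since $(N-\frac32)\frac{2N}{2N-1}\le N-1$, Young's inequality gives

$$|\Psi_t|\le C\chi_0\chi^{2N-1}\varrho^{3/2-N}\le\chi_0\chi^{2N}\varrho^{1-N}+C.$$

Thus $-\Delta\Psi-|\Psi_t|\ge r^{-N}1_{Q_r}-C$. Also $\int_{Q_1'}\Psi\le C$. Now (10) gives $E(r)\le CE(1)$, and it gives (8) as $r\to0$.

The scaling $(Y,P)\mapsto\rho\,(Y,P)(\rho x,\rho^2t)$ changes $\eta$ into $\rho^3\eta$ and $E(r)$ into $E(\rho r)$. Therefore $E(r)\le CE(\rho)$ whenever $r\le\rho\le1$.

iii) Given $n\ge1$, (8) provides $\rho=2^{-j}$ with $2\le j\le n+1$ and
$$\rho^{2-N}\int_{Q_\rho^+}(|\nabla Y|^2+|\nabla P|^2)\le CE(1)/n.$$
Both functions satisfy the Poincaré inequality $\int_{Q_\rho^+}|Y-\text{mean}|^2\le C\rho^2\int_{Q_\rho^+}|\nabla Y|^2$. Indeed, testing the equation with a bump supported in the open half-ball controls the variation in time of a spatial mean. For $0<\vartheta<1$ it follows that
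$$E(\vartheta\rho)\le C\vartheta^{-N}E(1)/n+C\vartheta^2E(\rho).$$
By ii), $E(\vartheta2^{-n-1})\le C(\vartheta^{-N}/n+\vartheta^2)E(1)$. Choose $\vartheta$ and then $n$ so that this is at most $E(1)/2$. Scaling and iteration give (9). $\square$

### 2.2 Reduction to an elliptic problem

Fix $\gamma\in]0,\frac12]$ with $(1+\gamma)\theta<1$. A scale $R>0$ is *admissible* if $R^{1+\gamma}\ge\varepsilon$.

Let $d$ be a smooth function with $d=0$ and $\partial d/\partial n_A=-1$ on $\Gamma$. Given $z_0$, put

$$\hat p=\frac{p+\lambda(z_0)d}{\kappa(z_0)},\qquad w=y+\hat p.$$

The function $\hat p$ solves a backward equation with bounded data. By (5) and (6), its conormal derivative is $b+O(|z-z_0|^{3/4})$.

At distance $O(R)$ from $z_0$, (5) and (6) give $a(z)-a(z')=\kappa(z_0)(b(z)-b(z'))+O(R^{3/4})$. Insert this in (7) and use Lemma 1(i). For admissible $R$ and good $z,z'\in Q_8'$ we get

$$(b_R(z)-b_R(z'))(w_R(z)-w_R(z'))\le CR^\gamma.\tag{11}$$

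Define
$$W_R(x)=w_R(x,0)-w_R(0,0),\qquad\beta_R(x)=\frac12\int_{-1}^1b_R(x,t)\,dt.$$
Note that $W_{\vartheta R}(x)=W_R(\vartheta x)/\vartheta$.

**Lemma 3.** *There is $\sigma\in]0,\gamma[$ with the following property. For every admissible $R$ there is a harmonic function $U_R\in H^1(B_3^+)$, continuous up to $B_3'$ and with flux $2\beta_R$, such that*

$$|U_R-W_R|\le CR^\sigma\quad\text{in }B_3^+,\tag{12}$$

$$(\beta_R(x)-\beta_R(\tilde x))(U_R(x)-U_R(\tilde x))\le CR^\sigma\quad\text{for }x,\tilde x\in B_3'\text{ outside a null set}.\tag{13}$$

*If $z_0$ is good, then also*

$$(\beta_R-b(z_0))\,U_R\le CR^\sigma\quad\text{a.e. on }B_3'.\qquad\square\tag{14}$$

*Proof.* i) *Freezing the coefficients.* On $Q_8^+$, the function $y_R$ solves the heat equation with flux $b_R$, up to three errors:

- a source term $O(R)$;
- a boundary term $O(R^{3/4})$;
- the weak divergence of $(\tilde a(Rx)-I)\nabla y_R$.

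By Lemma 1(i), the last field is bounded by $CR(|\log R|+|\log x_N|)$. It is therefore $O(R^{1/2})$ in $L^{N+3}(Q_8^+)$.

Extend the errors by zero and subtract their Neumann heat potential in the half-space. By Hölder's inequality this potential is uniformly $O(R^{1/2})$. Do the same for $\hat p_R$, backward in time. We obtain a caloric function $\tilde y$ and a backward caloric function $\tilde p$, both with flux $b_R$, such that

$$|\tilde y-y_R|+|\tilde p-\hat p_R|\le CR^{1/2}\quad\text{in }Q_8^+.\tag{15}$$

ii) *Time differences.* For $0<h\le1$ put $Y=\tilde y(\cdot,t+h)-\tilde y(\cdot,t)$, and define $P$ likewise from $\tilde p$. By (11) and (15), the pair $(Y,P)$ satisfies the hypotheses of Lemma 2 on $Q_2^+$, with $\eta=CR^\gamma$.

Up to affine functions of $x$, both $\tilde y$ and $\tilde p$ are bounded, by Lemma 1(ii). Interior estimates thus give $|Y|+|P|\le Ch/x_N^2$ on $Q_3^+$.

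Let $I(s)=\int_{Q_s^+}(Y^2+P^2)$. For $1\le s<s'\le2$ and $0<l\le(s'-s)/2$, compare $Y(x,t)$ with $Y(x+le_N,t)$, and similarly for $P$. Then apply (10) with an ordinary cutoff. This yields

$$I(s)\le Ch^2l^{-4}+2l^2\int_{Q^+_{s+l}}(|\nabla Y|^2+|\nabla P|^2)\le Ch^2l^{-4}+Cl^2(s'-s)^{-2}I(s')+C\eta.$$

With $l=c(s'-s)$ we get $I(s)\le\frac12I(s')+Ch^2(s'-s)^{-4}+C\eta$. The usual absorption lemma (Giaquinta, 1983, Chapter V, Lemma 3.1) gives $I(1)\le C(h^2+R^\gamma)$.

iii) *Gain in time.* Let $\rho$ be admissible. Define $R$ by $\rho=R^{1+\gamma/4}$; this scale is admissible too. Put $r=\rho/R=R^{\gamma/4}$.

For $h\le2r^2$, step ii) gives $E(1)\le Cr^4$. By (9), the mean of $Y^2+P^2$ on $Q_{4r}^+$ is at most $Cr^{2+2\alpha}$.

We have $y_\rho(x,t)=y_R(rx,r^2t)/r$ and $R^{1/2}\le r^2$. So by (15), the time differences of $y_\rho$ and $\hat p_\rho$ with step at most $2$ are $O(r^\alpha)$ in $L^2(Q_4^+)$. They are bounded in $C^{1/2}(Q_4^+)$ by Lemma 1(ii). By interpolation they are uniformly $O(r^{\alpha/(N+2)})$.

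Set $\sigma=\alpha\gamma/((4+\gamma)(N+2))$. We have proved that, at every admissible scale $\rho$,

$$|y_\rho(x,t)-y_\rho(x,t')|+|\hat p_\rho(x,t)-\hat p_\rho(x,t')|\le C\rho^\sigma\quad\text{for }x\in B_3^+,\ |t|,|t'|\le1.\tag{16}$$

iv) *Averaging.* Return to an arbitrary admissible $R$. The function $\frac12\int_{-1}^1(\tilde y+\tilde p)\,dt$ has flux $2\beta_R$. Its Laplacian is $\frac12[\tilde y-\tilde p]_{t=-1}^{t=1}$, which is $O(R^\sigma)$ on $B_3^+$ by (15) and (16). Remove this Laplacian by means of the Newton potential of its even extension, and subtract $w_R(0,0)$. This defines $U_R$.

We have $|w_R(x,t)-w_R(0,0)-U_R(x)|\le CR^\sigma$ for $|t|\le1$, which contains (12). In (11) we may therefore replace $w_R$ by $U_R$, at the cost of $CR^\sigma$. Averaging in $t$ gives (13) for $z=(x,t)$, $z'=(\tilde x,t)$. It gives (14) for $z'=(0,0)$. $\square$

If $L$ is affine and $\varphi\in C_c^\infty(B_3)$ is even in $x_N$, Green's formula reads

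$$\int_{B_3'}(2\beta_R+\partial_NL)\,\varphi=-\int_{B_3^+}(U_R-L)\,\Delta\varphi.\tag{17}$$

Let $S^+$ be the upper unit half-sphere. Put $\xi(R)=c_N\int_{S^+}W_R(\omega)\,\omega'\,d\omega$, where $c_N$ is chosen so that this formula returns the tangential gradient of an affine function.

By Lemma 1(ii), $W_R$ is at bounded $C^{1/2}$ distance from an affine function. That function has bounded normal slope by (12) and (17), and bounded value at $0$ since $W_R(0)=0$. Hence, for admissible $R$,

$$\|W_R-\xi(R)\cdot x'\|_{C^{1/2}(B_3^+)}\le C,\qquad|\xi(R)|\le C|\log R|.\tag{18}$$

### 2.3 Flatness

We say that $z_0$ is *$(\delta,R,k)$-flat* if $|W_R-L|\le\delta$ in $B_1^+$ for an affine function $L$ with flux $2k$. We first find a flat scale. We then show that flatness at one scale determines $b$ up to $C\delta$.

**Lemma 4.** *There is $C_*$ with the following property. Let $\delta>0$ be small, and suppose that $R_*=\exp(-C_*\delta^{-10N-2})$ is admissible. Then every $z_0$ is $(\delta,R,k)$-flat for some $k$ and some $R\ge R_*$ with $R^\sigma\le\delta^2$.* $\square$

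*Proof.* Let $e(R)$ be the uniform distance on $B_1^+$ from $W_R$ to the affine functions. Define $R_1$ by $R_1^\sigma=\delta^{4N+1}$. Suppose that $e(R)>\delta$ for all $R\in[R_*,R_1]$.

i) *The flux oscillates.* Put
$$O(R)=\iint_{B'_{1/2}\times B'_{1/2}}|\beta_R(x)-\beta_R(\tilde x)|,$$
and let $\bar\beta$ be the mean of $\beta_R$ on $B'_{1/2}$. The Newton kernel is locally in $L^{N/(N-1)}(\mathbb R^{N-1})$. So the Neumann potential of $2(\beta_R-\bar\beta)1_{B'_{1/2}}$ is at most $C\,O(R)^{1/N}$ in absolute value on $B_1^+$.

Subtract this potential from $U_R-\xi(R)\cdot x'+2\bar\beta x_N$. What remains is bounded and harmonic, with zero flux on $B'_{1/2}$. By even reflection and (12), for $\vartheta\le1/4$,

$$e(\vartheta R)\le C\vartheta+C\vartheta^{-1}\big(O(R)^{1/N}+R^\sigma\big).$$

Take $\vartheta=c_1\delta$ with $c_1$ small. We find $O(R)\ge c\delta^{2N}$ for $R_*/(c_1\delta)\le R\le R_1$.

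ii) *The slope stays bounded.* Let $R$ be in this range. Green's formula on $B_\rho^+$, for $U_R$ and $x'$, gives

$$\frac d{d\rho}\Big(\frac1\rho\int_{S^+}U_R(\rho\omega)\,\omega'\,d\omega\Big)=-2\rho^{-N-1}\int_{B'_\rho}\beta_R\,x'\,dx'.$$

Together with (12), this shows that, up to an error at most $CR^\sigma$,

$$\xi(R/2)-\xi(R)=2c_N\int_{1/2}^1\rho^{-N-1}\int_{B'_\rho}\beta_R\,x'\,dx'\,d\rho.\tag{19}$$

In particular $|\xi(R/2)-\xi(R)|\le C$.

Write $\xi=\xi(R)$ and $X=(\beta_R(x)-\beta_R(\tilde x))\,\xi\cdot(x'-\tilde x')$. Then
$$\xi\cdot\int_{B'_\rho}\beta_R\,x'\,dx'=\frac1{2|B'_\rho|}\iint_{B'_\rho\times B'_\rho}X.$$
By (12), (13) and (18) we have $X\le C$, and hence $X\le2C-|X|$.

For $\xi\ne0$, the pairs with $|\xi\cdot(x'-\tilde x')|<s|\xi|$ have measure at most $Cs$. Therefore
$$\iint_{B'_{1/2}\times B'_{1/2}}|X|\ge s|\xi|\,(O(R)-Cs)\ge c|\xi|\,O(R)^2,$$
with the choice $s=c\,O(R)$. Since $R^\sigma\le\delta^{4N+1}$, (19) yields

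$$|\xi(R/2)|^2\le|\xi(R)|^2+C-c\delta^{4N}|\xi(R)|.$$

Initially $|\xi(R_1)|\le C|\log\delta|$. By induction, $|\xi(R)|\le S:=C\delta^{-4N}$ at all scales $R=2^{-i}R_1$ in the range of i).

iii) *A flat scale.* Let $n=\lceil C_2\delta^{-10N-2}\rceil$, where $C_2$ will be fixed below, and let $h=2^{-4n}$. Let $R_2$ be the largest scale $2^{-i}R_1$ with $R_2^\sigma\le h^2$. If $C_*$ is large in terms of $C_2$ and $\sigma$, then $R_2$ is in the range of i) and $2^{-n-2}R_2\ge R_*$.

Put $U=U_{R_2}$. By (18), step ii) and Caccioppoli's inequality, $\|\nabla U\|_{L^2(B_2^+)}\le CS$. For $i<N$, apply Lemma 2 to the time-independent pair
$$Y=P=Y_i:=U(\cdot+he_i)-U.$$
By (13) we may take $\eta=Ch^2$, so $E(1)\le CS^2h^2$. By (8), some $\rho=2^{-j}$ with $2\le j\le n+1$ satisfies

$$\rho^{2-N}\sum_{i<N}\int_{B_\rho^+}|\nabla Y_i|^2\le CS^2h^2/n.$$

Let $U^h$ be the average of the translates of $U$ over the tangential cube $[0,h]^{N-1}$. For $i<N$, $\partial_iU^h$ is an average of translates of $Y_i/h$. The remaining second derivative $\partial_N^2U^h$ is controlled by harmonicity. Thus
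$$\rho^{2-N}\int_{B^+_{\rho/2}}|D^2U^h|^2\le CS^2/n.$$
Moreover, (12) and (18) give $|U^h-W_{R_2}|\le CSh^{1/2}\le CS\rho/\sqrt n$.

Apply Poincaré's inequality twice and rescale. For $R=\rho R_2/2$ we obtain an affine $L$ with $\|W_R-L\|_{L^2(B_1^+)}\le CS/\sqrt n\le1$. By (18), $W_R-L$ is then bounded in $C^{1/2}(B_1^+)$. Interpolation gives

$$e(R)\le C(S/\sqrt n)^{1/(N+1)}\le C\,C_2^{-1/(2N+2)}\,\delta.$$

For $C_2$ large this contradicts $e(R)>\delta$. $\square$

**Lemma 5.** *Let $0<\delta\le1$, and let $\rho\le R$ be admissible scales with $R^\sigma\le\delta^2$. Let $z_0$ be good and $(\delta,R,k)$-flat. If $\mu\ge b(z_0)$ and $\int_{Q_1'}(b_\rho-\mu)_+^N\le\delta^N$, then $k\le\mu+C\delta$.*

*Likewise, if $\mu\le b(z_0)$ and $\int_{Q_1'}(\mu-b_\rho)_+^N\le\delta^N$, then $k\ge\mu-C\delta$.* $\square$

*Proof.* The second statement follows from the first by changing the signs of $y$, $p$, their data and $\lambda$.

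Decrease $R$ by a factor less than $4$ so that $R/\rho$ is a power of $4$. This multiplies the flatness error by at most $4$. By (14), for $\rho\le r\le R$,

$$\beta_r<\mu+\delta\ \text{ a.e. on }\{U_r>\nu_r\},\qquad\text{where }\nu_r=Cr^\sigma/\delta\le C\delta.\tag{20}$$

i) *The tangential slope is small.* Flatness and (12) give $|U_R-\xi\cdot x'+2kx_N|\le C\delta$ in $B_1^+$, for some vector $\xi$.

Suppose that $|\xi|$ exceeds a large multiple of $\delta$. Then $U_R>\nu_R$ on the flat ball of radius $1/4$ centred at $\xi/(2|\xi|)$, so $\beta_R<\mu+\delta$ there. Apply (17) with a nonnegative bump on this ball. We get $k\le\mu+C\delta$, as required.

We may therefore assume that $W_R\le-2kx_N+C\delta$ in $B_1^+$.

ii) *Propagation to smaller scales.* Suppose that, at a scale $r\in[4\rho,R]$ and for some $\eta\ge r^\sigma$,

$$W_r\le-2k'x_N+\eta\quad\text{in }B_1^+.\tag{21}$$

Then $U_r\le-2k'x_N+\eta'$ with $\eta'=C\eta$. Suppose also that $k'\ge\mu+\delta+2N\eta'$. For $\bar x\in B'_{1/2}$, consider the harmonic function

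$$\psi=\nu_r-2k'x_N+4\eta'\big(|x-\bar x|^2+Nx_N(1-x_N)\big).$$

On the curved boundary of $B^+_{1/2}(\bar x)$ we have $\psi\ge U_r$. On the flat boundary, $\psi\ge\nu_r$, and $\psi$ has flux $2k'-4N\eta'\ge2(\mu+\delta)$. By (20), the flux of $U_r-\psi$ is negative wherever $U_r>\psi$. Testing with $(U_r-\psi)_+$ shows that $U_r\le\psi$. In particular $U_r(\bar x)\le\nu_r$.

The harmonic function $U_r+2k'x_N-\nu_r$ is thus nonpositive on $B'_{1/2}$ and at most $\eta'$ in $B^+_{1/2}$. Hence it is at most $C\eta x_N$ in $B^+_{1/4}$. After rescaling, (21) holds at scale $r/4$, with
$$k'-C\eta\ \text{ in place of }k',\qquad Cr^\sigma/\delta\ \text{ in place of }\eta.$$

Start from $r=R$, $k'=k$ and $\eta=C\delta$. The sum of the successive values of $\eta$ is at most $C\delta+CR^\sigma/\delta\le C\delta$. If the condition $k'\ge\mu+\delta+2N\eta'$ fails at some step, then $k\le\mu+C\delta$. Otherwise (21) holds at scale $\rho$, with $k'\ge k-C\delta$ and $\eta\le C\delta$.

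iii) *The last scale.* Put $V=U_\rho+2k'x_N$. Then $V\le C\delta$ in $B_1^+$ and $|V(0)|\le C\delta$, and $V$ has flux $2(\beta_\rho-k')$. Let $\mathcal K$ be the Green function of $B_1$ with pole $0$. Applied to the even extension of $V$, Green's representation gives

$$4\int_{B_1'}\mathcal K\,(k'-\beta_\rho)=\frac1{|S^+|}\int_{S^+}V-V(0)\le C\delta.$$

Since $\mathcal K\in L^{N/(N-1)}(B_1')$ is positive, we conclude that
$$k'-\mu\le C\delta+C\|(\beta_\rho-\mu)_+\|_{L^N(B_1')}\le C\delta.\qquad\square$$

### 2.4 Proof of Proposition 1

Put $D=|z_1-z_2|$ in case (a), and $D=r+|z_1-z_2|$ in case (b). Since $b$ is bounded, we may assume that $D$ is small. Choose $\delta$ so that $R_*^2=D$ in Lemma 4. Then $\delta\le C\Lambda(D)$ and $R_*$ is admissible. So $z_1$ is $(\delta,R,k)$-flat for some $k$ and some $R\ge R_*$ with $R^\sigma\le\delta^2$.

i) *Every $z=(s,t)$ with $|z-z_1|\le D$ is $(C\delta,cR,k)$-flat.* Note that $|z-z_1|\le R^2$. By (5) and Lemma 1(i), the functions $w$ attached to $z$ and to $z_1$, each taken at its own time, differ by at most $CR^{3/2}$.

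In the original variables, the affine approximation at $z_1$ is a smooth function. Its first and second derivatives are $O(|\log R|)$. Its conormal derivative at $s_1$ is $2k$, so its conormal derivative at $s$ is $2k+O(R^2|\log R|)$. Replace it by its first order Taylor polynomial in the chart at $s$, and adjust the normal slope. On a ball of radius $cR$ this changes it by $O(R^2|\log R|)$. After rescaling, all these errors are at most $CR^{1/2}\le C\delta$.

ii) In case (a), let $z_1$ and $z_2$ be good Lebesgue points of $b$ for the parabolic distance. Almost all points are of this kind. Apply both parts of Lemma 5 at $z_i$, with $\mu=b(z_i)$ and $\rho$ small enough. We get $|b(z_i)-k|\le C\delta$ for $i=1,2$, which proves (a).

iii) In case (b), let $\mu=\operatorname{ess\,sup}_{\Sigma_r(z_2)}b$. Choose a good point $z\in\Sigma_{r/2}(z_2)$ with $b(z)\le\mu$. For $\rho=cr$, we have $b_\rho\le\mu$ a.e. on the cylinder $Q_1'$ attached to $z$. This scale is admissible, because $(1+\gamma)\theta<1$ and $r$ is small. Lemma 5 gives $k\le\mu+C\delta$. In the same way $k\ge\operatorname{ess\,inf}_{\Sigma_r(z_1)}b-C\delta$, and (b) follows. $\square$

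## 3 PONTRYAGIN PRINCIPLES

### 3.1 Exact principle

Let $\mathcal M(y,p)$ be the set of minimizers of $H(y,\cdot,p)$ on $K_V$. We call $(y_*,p_*)\in\mathbb R^2$ a *switching point* if $g(y_*,\cdot)$ is not constant on $\mathcal M(y_*,p_*)$. A switching point is *simple* if there are Lipschitz functions $\kappa,\lambda$ on a neighbourhood of it such that

$$H'_y(y,v,p)=\lambda(y,p)+\kappa(y,p)\,H'_p(y,v,p)\quad\text{for all }v\in\mathcal M(y,p).\tag{22}$$

Its *index* is $\kappa(y_*,p_*)$.

If $v$ and $v'$ are minimizers with different fluxes, the curve $H(y,v,p)=H(y,v',p)$ has slope $dp/dy=-\kappa$ at that point. A positive index therefore means that the switching curve is decreasing.

When $K_V$ is finite, every switching point with exactly two minimizers is simple, since (22) is then solved by the line through two Lipschitz points. In particular, all switching points are simple for on–off controls.

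**Theorem 1.** *Assume (A1)–(A3). Let $(y,u,v,p)$ be an extremal such that every switching point in $\{(y(z),p(z)):z\in\Sigma\}$ is simple and has positive index. Then $g(y,v)$ agrees a.e. with a continuous function on $\Sigma$. Near each point where $(y,p)$ is a switching point, its modulus of continuity is at most $C\Lambda$.*

*If moreover $g(y(z),\cdot)$ is injective on $\mathcal M(y(z),p(z))$ for every $z\in\Sigma$, then $v$ agrees a.e. with a continuous function on $\Sigma$.* $\square$

The closest result in optimal control that we know is due to Mazari and Privat (2021). For an elliptic equation, they show that optimal Robin coefficients are bang-bang or fail to be so, depending on the monotonicity of the criterion. For parabolic equations, bang-bang behaviour and switching have been studied for distributed bilinear controls (Mazari, 2021) and for additive boundary controls (Tröltzsch and Wachsmuth, 2017; Christof, 2025). Our sign condition is analogous to the test of Kelley (1964) for singular arcs, but it is used here to obtain regularity.

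Separation of phases for a *single* equation with a prescribed monotone boundary law was proved by Allen, Lindgren and Petrosyan (2015) in the elliptic case, and by Allen and Shi (2016) in the parabolic case. Lemma 5 plays the role of their nondegeneracy estimates. Their results do not apply to the coupled system (1)–(3), and we know of no earlier continuity theorem for it that does not rely on uniqueness of the minimizer of $H$.

*Proof of Theorem 1.* i) For any $\varepsilon$-extremal, put
$$b=H'_p(y,v,p)=-g(y,v),\qquad a=H'_y(y,v,p).$$
Then (4) holds with bounded data. Let (3) hold at $z$ and $z'$, and mark the values at $z'$ by a prime. By (A2),

$$H(y',v',p')\le H(y',v,p')+\varepsilon\le H(y,v,p)+a(y'-y)+b(p'-p)+C(|y'-y|^2+|p'-p|^2)+\varepsilon.$$

Exchange $z$ and $z'$, add the two inequalities, and use Lemma 1(i). This proves (7) on $\Gamma\times[\tau,T-\tau]$ for every $\tau>0$.

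ii) Now let $\varepsilon=0$, and suppose that $(y,p)(z_*)$ is a switching point. Near $z_*$, the functions $\kappa(y,p)$ and $\lambda(y,p)$ satisfy (5) by Lemma 1(i), and (6) by (22). Also $\kappa(y,p)$ is bounded away from zero there. Proposition 1(a) gives the modulus of continuity.

iii) At any $z_*\in\Sigma$, the essential cluster values of $v$ belong to $\mathcal M(y(z_*),p(z_*))$. This follows from the compactness of $K_V$ and the continuity of $H$, $y$ and $p$. So $b$ has an essential limit at $z_*$ also when $(y,p)(z_*)$ is not a switching point. A bounded function with an essential limit at every point agrees a.e. with a continuous function.

Finally, all essential cluster values of $v$ at $z_*$ give the same flux. Under the injectivity assumption they coincide, so $v$ too has an essential limit everywhere. $\square$

For heat exchange laws, the hypotheses can be checked on the data alone.

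(A4) - $g(y,v)=g_0(y)+v\,g_1(y)$ and $G(y,v)=G_0(y)+G_1(v)$, where $g_0,g_1,G_0$ are locally $C^{1,1}$. We have $g_1'>0$ on a compact interval containing the values of all states. There is $m>0$ such that
$$G_1(v')-G_1(v)\ge m(v'-v)\quad\text{for all }v<v'\text{ in }K_V.$$

This includes Newton's law of cooling, and radiation when the temperatures stay bounded away from zero. The cost $G_1$ may be linear, concave or neither.

**Theorem 2.** *Assume (A1)–(A4). The boundary control of every extremal, and in particular of every solution of (P), is continuous on $\Sigma$ after modification on a null set. For every $\tau>0$,*

$$|v(z)-v(z')|\le C\Lambda(|z-z'|)\quad\text{on }\Gamma\times[\tau,T-\tau].$$

*The constant $C$ does not depend on the extremal, and depends on $G_1$ only through $m$.*

*If $K_V$ is finite, or more generally contains no interval, then $v$ is constant on each connected component of $\Sigma$. If in addition $\ell=0$, then $v\equiv\min K_V$.* $\square$

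*Proof.* We treat an $\varepsilon$-extremal, for later use. Let $z_*\in\Gamma\times[\tau,T-\tau]$. By Lemma 1(i), there is $r_0>0$, independent of $z_*$ and of the controls, such that $p\,g_1(y)$ oscillates by at most $m/4$ on $\Sigma_{r_0}(z_*)$.

i) Suppose that $p\,g_1(y)\le m/2$ at $z_*$. Comparing $v$ with $\min K_V$ in (3) gives
$$0\le v-\min K_V\le4\varepsilon/m\quad\text{a.e. on }\Sigma_{r_0}(z_*).$$

ii) Otherwise $p\,g_1(y)\ge m/4$ on $\Sigma_{r_0}(z_*)$, so $|g_1(y)|\ge c$ there. After a uniform reduction of $r_0$, the sign of $g_1(y)$ is constant on this set. The identity in (22) holds for all $v\in K_V$, with

$$\kappa=\frac{p\,g_1'(y)}{g_1(y)}=\frac{p\,g_1(y)\,g_1'(y)}{g_1(y)^2}\ge c,\qquad\lambda=G_0'(y)-p\,g_0'(y)+\kappa\,g_0(y).$$

Thus (5) and (6) hold. Inequality (7) was proved in step i) of the proof of Theorem 1, and its constant does not involve $G_1$. Proposition 1 therefore applies with uniform constants.

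Since $v=-(b+g_0(y))/g_1(y)$, part (a) of Proposition 1 gives the estimate when $\varepsilon=0$. The assertion on $K_V$ follows by connectedness. If $\ell=0$, then $p(T)=0$, so $p\,g_1(y)<m$ and $v=\min K_V$ for $t$ close to $T$. $\square$

Because $C$ depends on $G_1$ only through $m$, the estimate survives the addition of a Tikhonov term when $K_V\subset[0,\infty[$. As the Tikhonov parameter tends to zero, optimal boundary controls thus converge locally uniformly on $\Sigma$, along subsequences.

**Example 1 (no extremal exists).** Take $f=0$, $F=y$, $g=vy$, $G=mv$, $\ell=0$ and $y_0=1$, with $T>m>0$. Let $K_V=\{0,1\}$. By Theorem 2, the only candidate is $v\equiv0$. It gives $y=1$ and $p=T-t$, which violates (3) for $t<T-m$. So on every smooth domain there is no extremal, and (P) has no solution.

For $K_V=[0,1]$, a solution exists by weak* compactness. It is continuous, vanishes near $t=T$, and is not identically zero. Hence $0<v<1$ on a nonempty open set.

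**Example 2 (the distributed principle allows switching).** Move the control of Example 1 inside the domain: $f=uy$, $F=y+mu$, $g=G=0$ and $K_U=\{0,1\}$. Define $t_1$ by $(T-t_1)e^{-t_1}=m$. Let $u=1$ for $t<t_1$ and $u=0$ afterwards. Then $y$ and $p$ depend only on $t$, with $(py)'=-y<0$ and $py=m$ at $t_1$. So this discontinuous control minimizes $F-pf$ pointwise.

**Example 3 (the index must be positive).** Take $f=0$, $F=-y$, $g=-v$, $G=mv$, $\ell=0$ and $K_V=\{0,1\}$, with $T>m>0$. The index is zero. The problem is linear, and its solution jumps at $t=T-m$.

For a negative index, change the signs of $F$ and $G$ in Example 1, with $\Gamma$ connected and $K_V=[0,1]$. The index is $-m/y^2$. The state is a convex function of $v$, because the geometric mean of two states is a supersolution for the mean of the two controls. So $J$ is concave and weak* continuous. By Bauer's principle, some minimizer takes only the values $0$ and $1$. It equals $1$ near $t=T$, while $v\equiv1$ violates (3) if $m$ is small. This optimal control is then discontinuous.

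### 3.2 Approximate principle

When (P) has no solution, the $\varepsilon$-extremals of Raymond and Zidani (1996) still exist. They obey the estimate of Theorem 2 at all scales above $\varepsilon^\theta$, in the following sense.

**Theorem 3.** *Assume (A1)–(A4), and let $\tau>0$ and $0<\theta<1$. There is $C$ such that, for every $\varepsilon>0$, every $\varepsilon$-extremal, every $r\ge\varepsilon^\theta$ and all $z_1,z_2\in\Gamma\times[\tau,T-\tau]$,*

$$\operatorname*{ess\,inf}_{\Sigma_r(z_1)}v-\operatorname*{ess\,sup}_{\Sigma_r(z_2)}v\le C\Lambda(r+|z_1-z_2|).$$

*In particular, if $K_V=\{0,1\}$, there are $d_0,\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$, $v=1$ a.e. on $\Sigma_{\varepsilon^\theta}(z_1)$ and $v=0$ a.e. on $\Sigma_{\varepsilon^\theta}(z_2)$, then $|z_1-z_2|\ge d_0$.* $\square$

*Proof.* Since $K_V$ is bounded, we may assume that $r+|z_1-z_2|$ is small. Follow the proof of Theorem 2 with $z_*=z_1$.

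In case i), the left-hand side is at most $4\varepsilon/m\le Cr\le C\Lambda(r)$. In case ii), apply Proposition 1(b), exchanging $z_1$ and $z_2$ if $g_1(y)>0$. The oscillations of $g_0(y)$ and $g_1(y)$ contribute at most $C(r+|z_1-z_2|)^{3/4}$.

The last assertion follows from $1\le C\Lambda(\varepsilon^\theta+|z_1-z_2|)$. $\square$

Under (A4), and away from the initial and final times, an approximate on–off extremal can therefore pass from one pure phase to the other only through a layer of fixed width. In this layer the two values are mixed at scale $\varepsilon^\theta$.

We do not claim that the exponent in $\Lambda$ is optimal. Switching points at which three minimizers have non-collinear gradients $(H'_y,H'_p)$ are not covered by Theorem 1; they do not occur under (A4).

## REFERENCES

- Allen, M., Lindgren, E. and Petrosyan, A. (2015) The Two-Phase Fractional Obstacle Problem. *SIAM J. Math. Anal.*, **47**; arXiv:1212.1492.
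- Allen, M. and Shi, W. (2016) The Two-Phase Parabolic Signorini Problem. *Indiana Univ. Math. J.*, **65**; arXiv:1304.0424.
- Christof, C. (2025) A Bang-Bang Solution with Infinitely Many Switching Points for a Parabolic Boundary Control Problem with Terminal Observation. arXiv:2506.12768.
- Eidelman, S.D. and Ivasishen, S.D. (1970) Investigation of the Green Matrix for a Homogeneous Parabolic Boundary Value Problem. *Trans. Moscow Math. Soc.*, **23**, 179-242.
- Frehse, J. (1977) On Signorini's Problem and Variational Problems with Thin Obstacles. *Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)*, **4**, 343-62.
- Giaquinta, M. (1983) *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems.* Princeton University Press.
- Kelley, H.J. (1964) A Second Variation Test for Singular Extremals. *AIAA J.*, **2**, 1380-2.
- Mazari, I. (2021) The Bang-Bang Property in Some Parabolic Bilinear Optimal Control Problems via Two-Scale Asymptotic Expansions. arXiv:2111.04796.
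- Mazari, I. and Privat, Y. (2021) Qualitative Analysis of Optimisation Problems with Respect to Non-Constant Robin Coefficients. arXiv:2110.05930.
- Raymond, J.P. and Zidani, H. (1996) Optimal Control Problem Governed by a Semilinear Parabolic Equation, in *System Modelling and Optimization*, Chapman & Hall, London.
- Raymond, J.P. and Zidani, H. (1999) Hamiltonian Pontryagin's Principles for Control Problems Governed by Semilinear Parabolic Equations. *Appl. Math. Optim.*, **39**, 143-77.
- Tröltzsch, F. and Wachsmuth, D. (2017) On the Switching Behavior of Sparse Optimal Controls for the One-Dimensional Heat Equation. arXiv:1705.03191.
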